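\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Xb}{\bar X}
\newcommand{\Yb}{\bar Y}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Pre-processing with Nested Orthogonal Decompositions\\ for Strongly Correlated Explanatory Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Projecting a few directions out of the model matrix can undo correlations caused by common factors, but not dependence that occurs at many locations and scales. In this paper, we apply a separate orthogonal decomposition to every window in a known multiscale layout of the variables, such as the dyadic intervals of an ordering, and we learn all the decompositions from the model matrix. We require only that each window have at most $d$ nearly perfect canonical correlations with the remaining variables. The covariance matrix is otherwise unknown and may be arbitrarily ill-conditioned. From $k^2\,\mathrm{poly}(d,\log p)$ observations, a polynomial-time procedure predicts within a factor $O(d\log p)$ of the best subset rate for every $k$-sparse model. It also selects the variables at the signal strength that least squares needs when $n\gg p$. The admissible designs include approximate factor models, Toeplitz autoregressions, state-space models and Mat\'ern fields. For a given layout they are closed under sums, inverses, and bounded or low-rank perturbations. Under a standard computational conjecture, the exponent of $k$ in the sample size cannot be lowered.
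\end{abstract}

\section{Introduction}

In genetics, finance and the environmental sciences, the variables from which a sparse model is to be chosen are usually strongly dependent. They share common drivers, and neighbors in time, in space or along a chromosome can be nearly collinear. The standard theory of regularized regression excludes such dependence; see \citet{BvdG} for an account.

We study the linear model
\begin{equation}\label{lm}
Y=X\beta_0+\varepsilon .
\end{equation}
The rows of the $n\times p$ model matrix $X$ are independent $N(0,\Sigma)$ vectors, with $\Sigma$ positive definite and unknown. The error $\varepsilon\sim N(0,\sigma^2I)$ is independent of $X$, and $\beta_0$ has at most $k$ nonzero entries. Best subset selection has prediction error of order $\sigma^2k\log p/n$ for every $\Sigma$, but it searches over all supports. The Lasso \citep{Tib} is computable, but its analysis requires a restricted eigenvalue condition for prediction \citep{BRT} and the Irrepresentable Condition for selection \citep{ZY}.

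One remedy is to transform the data first. \citet{JR} and \citet{CBM} modified the singular values of $X$, and \citet{FKW} adjusted for estimated factors. \citet{HFT} proposed pre-processing with orthogonal decompositions (PROD), which writes $X=P_ZX+(I-P_Z)X$ for a chosen matrix $Z$ and keeps the second part. They analyzed principal components for factor designs. For designs without common factors, with the Toeplitz design as their test case, they suggested generating $Z$ at random. This leaves a basic question: can orthogonal decompositions remove the effect of strong correlations when there are no dominant factors, and how much signal strength do they cost? A single decomposition cannot do so in general, however $Z$ is chosen; see Section \ref{single}.

In this paper, we show that a nested family of decompositions can, and that to first order it costs no signal strength relative to least squares. Suppose that the variables are ordered, and that no interval of them has more than $d$ squared canonical correlations above, say, $0.99$ with the other variables. We give each dyadic interval its own matrix $Z$, made of $O(d)$ linear combinations of its columns. Convex programs learn these matrices from $X$ alone. Once $n\gtrsim k^2d^3\log^4p\,(d+\log p)$, a linear program attains
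\[
(\widehat\beta-\beta_0)'\Sigma(\widehat\beta-\beta_0)\lesssim \frac{\sigma^2kd\log^2p}{n}
\]
for all $k$-sparse $\beta_0$. A thresholding step then makes no false inclusion, and it finds every variable with $|\beta_{0j}|\gtrsim\sigma\{(\Sigma^{-1})_{jj}\log p/n\}^{1/2}$. No eigenvalue of $\Sigma$ enters the sample size or the prediction bound. Smooth windows extend the results to spatial designs.

The closest studies are those of \citet{K21,K23,K24}. They treat three families of ill-conditioned designs: Markov random fields on a known graph of small treewidth, covariances with few outlying eigenvalues, and latent factor models. Our condition covers all three, and also their sums. To our knowledge, no efficient method with sample size polynomial in $k$ and $\log p$ was available even for a nearly integrated autoregression added to an unknown factor model. We borrow the use of a hierarchy from \citet{K21}. From the rescaling procedure of \citet{K24} we borrow the idea of searching for near-dependencies inside a set on which the sample can already be trusted. The new ingredients are the condition on canonical correlations and a proof that this set can be enlarged indefinitely by dense, data-dependent features without fresh observations. Other ideas that we use are credited where they appear.

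Section \ref{main} presents the method and the main results, and Section \ref{disc} contains comparisons and limitations. The proofs are given in the Appendix.

We use the following notation. A prime denotes transposition, $e_j$ is the $j$th coordinate vector, and $w\circ v$ is the entrywise product. We write $\Omega=\Sigma^{-1}$, $\Xb=X/\sqrt n$, $\Yb=Y/\sqrt n$, $\|v\|_\Sigma=(v'\Sigma v)^{1/2}$ and $\|v\|_n=\|\Xb v\|_2$. The support of $\beta_0$ is $S$. We assume $p\ge2$ and $k\ge1$, fix $\delta\in(0,1/2)$, and treat $\sigma$ as known.

\section{Methodology and Main Results}\label{main}

\subsection{A Condition on Canonical Correlations}

A \emph{window} is a nonzero vector in $[0,1]^p$. The indicator of a group of variables is the basic example.

\begin{definition}\label{layout}
A \emph{layout} with parameters $(b,L)$ is a finite indexed family of windows $\{w_A\}$, arranged in at most $L$ levels, with the following properties.
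\begin{enumerate}
\item The top level consists of the single window $(1,\dots,1)'$, called the root.
\item Every window is either a leaf, which has exactly one nonzero entry, or a combination $w_A=\sum_Da_{AD}w_D$ with positive coefficients of at most $b$ windows in the next level, called its children. We put $a_{AD}=0$ for all other pairs, and require $\sum_Aa_{AD}\le1$ for each $D$.
\item Every variable lies in the support of at most $L$ windows.
\end{enumerate}
\end{definition}

Repeatedly halving $\{1,\dots,p\}$ gives the \emph{interval layout}. Its windows are indicators, with $b=2$ and $L=\lceil\log_2p\rceil+1$. A layout of smooth windows appears in Section \ref{examples}.

\begin{condition}\label{cond}
There are an integer $d\ge1$ and a number $\kappa\ge1$ such that, for each window $w_A$,
\begin{equation}\label{eq:cond}
\|w_A\circ v\|_\Sigma^2\le\kappa\|v\|_\Sigma^2
\end{equation}
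for all $v$ in some subspace $\cV_A\subset\RR^p$ of codimension at most $d$.
\end{condition}

The subspaces $\cV_A$ are unknown. If $w_A$ is an indicator, let $\rho_1\ge\rho_2\ge\cdots$ be the canonical correlations between the variables inside and outside the window. Then \eqref{eq:cond} says exactly that
\begin{equation}\label{cancor}
\rho_{d+1}^2\le1-1/\kappa;
\end{equation}
see Appendix \ref{appB}. The first $d$ canonical correlations may be arbitrarily close to one, and this may happen for every window at once.

The mutual information between the two groups is $-\frac12\sum_i\log(1-\rho_i^2)$. Hence \emph{every} Gaussian design satisfies Condition \ref{cond} for the interval layout, with $\kappa=e$ and $d=\max(1,\lfloor2\mathcal I\rfloor)$. Here $\mathcal I$ is the largest mutual information between an interval of the layout and its complement.

\subsection{Pre-processing with Nested Decompositions}

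Let $C_0$ be the absolute constant of Lemma \ref{dev}, and set
\begin{equation}\label{par}
\begin{gathered}
s=4(b+2)dL,\qquad \tau=36\kappa,\qquad M=24(b+1)\sqrt\kappa,\\
\zeta=C_0\sqrt{\frac{bd+\log(pL/\delta)}{n}},\qquad B=\frac1{16\sqrt d\,L\zeta}.
\end{gathered}
\end{equation}

Each window keeps a list of at most $4d$ vectors in $\RR^p$, stored as the columns of a matrix $U_A$. Its constructed variables are $Z_A=\Xb\diag(w_A)U_A$. For $v\in\RR^p$, define
\begin{equation}\label{ridge}
R_A(v)^2=\min_c\big\{\|\Xb(w_A\circ v)-Z_Ac\|_2^2+\tau\|c\|_2^2\big\}.
\end{equation}
Let $c_A(v)$ be the minimizer and $r_A(v)=\Xb(w_A\circ v)-Z_Ac_A(v)$ the residual. Both are linear in $v$. This is the PROD decomposition of the windowed model matrix, after appending the rows $\sqrt\tau I$ to $Z_A$ and zero rows to $\Xb$.

We now compare the residual of a window with those of its children:
\begin{equation}\label{detail}
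g_A(v)=r_A(v)-\sum_Da_{AD}\,r_D(v).
\end{equation}
Unless $A$ is a leaf, the terms $\Xb(w\circ v)$ cancel. Then $g_A(v)$ lies in the span of the columns of $Z_A$ and of the $Z_D$ of its children. For a leaf, it lies in the span of $Z_A$ and one column of $X$. In both cases the span has dimension at most $4(b+1)d$, and we fix an orthonormal basis of it. The matrix $T$ is defined by letting $Tv$ list, for all windows $A$, the coordinates of $g_A(v)$ in this basis and the entries of $\sqrt\tau\,c_A(v)$.

The lists are learned as follows, starting with all of them empty.
\begin{description}
\item[Step 1.] Form $T$. For each row $t'$ of $T$, solve the convex program
\begin{equation}\label{search}
\max\{t'v:\ \|v\|_n\le1,\ \|Tv\|_1\le B\}.
\end{equation}
If no value exceeds $M$, stop.
\item[Step 2.] Take any feasible $v$ with $t'v>M/2$ for some row $t'$. Append $v$ to the list of a window $A$ that maximizes $R_A(v)$.
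\item[Step 3.] If this list now has $4d+1$ vectors, delete the one whose removal leaves $\Phi_A=\det(I+Z_A'Z_A/\tau)$ largest. Return to Step 1.
\end{description}
We call one pass through Steps 2 and 3 an \emph{update}. Restricting nearly null vectors to blocks is also the idea behind adaptive algebraic multigrid \citep{Brez}, and low-rank interactions between blocks underlie hierarchical matrices \citep{Hack}. In those settings the matrix is known. Step 3 is a determinant exchange of the kind used for barycentric spanners \citep{AK}.

\begin{theorem}\label{th1}
Suppose that Condition \ref{cond} holds and $\zeta L\le1/8$. Let $\phi$ be the smallest eigenvalue of the correlation matrix of $\Sigma$. With probability at least $1-\delta$, the procedure stops after at most $4dpL\log_2(1+p/\phi)$ updates and yields matrices $T,\Psi,H,G$, depending only on $X$, with the following properties.
\begin{enumerate}
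\item[(i)] $\Xb=\Psi T$. The matrix $T$ has at most $ps$ rows and at most $s$ nonzero entries in each column. The columns of $\Psi$ have Euclidean norm at most one.
\item[(ii)] $T=H\Xb+GT$. The rows of $H$ have Euclidean norm at most $M$, and the entries of $G$ are at most $M/B$ in absolute value.
\item[(iii)] $\big|\|v\|_n-\|v\|_\Sigma\big|\le\|Tv\|_1/B$ for all $v\in\RR^p$.
\end{enumerate}
Properties (i) and (ii) hold for any matrix $X$ on which the procedure stops.
\end{theorem}

By (i), model \eqref{lm} becomes a regression on $\Psi$ with the $ks$-sparse parameter $T\beta_0$ and the same errors. Property (ii) takes the place of the Irrepresentable Condition. It concerns all supports at once and can be checked from $X$. The rows of $H$ and $G$ are dual solutions of \eqref{search}.

The procedure solves a number of convex programs that is polynomial in $p$, $d$, $L$ and $\log(1/\phi)$, each of polynomial size. This is what we mean by polynomial time. The quantity $\phi$ plays no other role.

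The main difficulty is overfitting. When $n<p$, the sample has many exact linear dependencies that the population lacks. The vectors found in Step 2 may be dense, and each is chosen using all the earlier ones, on the same data. We prove that $\|Tv\|_1$ dominates one fixed population norm at every stage. The constraint in \eqref{search} therefore keeps all spurious dependencies out.

\subsection{Prediction Error}

Let $\lambda=\sigma\{2\log(6ps/\delta)/n\}^{1/2}$. Our estimator solves the linear program
\begin{equation}\label{lp}
\widehat\beta\in\argmin_{\beta\in\RR^p}\big\{\|T\beta\|_1:\ \|H(\Yb-\Xb\beta)\|_\infty\le M\lambda,\ \ \|\Psi'(\Yb-\Xb\beta)\|_\infty\le\lambda\big\}.
\end{equation}
The first constraint uses $H$ as a contrast matrix in the sense of \citet{JN}. The second is that of the Dantzig selector \citep{CT}. Put
\[
\eta=8ksM/B.
\]
We require $\eta\le1$. By \eqref{par} this implies $\zeta L\le1/8$, and it holds when
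\begin{equation}\label{n}
n\ge C_b\,\kappa\,k^2d^3L^4\{d+\log(pL/\delta)\},
\end{equation}
where $C_b$ denotes a constant depending only on $b$.

\begin{theorem}\label{th2}
Suppose that Condition \ref{cond} holds and $\eta\le1$. With probability at least $1-2\delta$, simultaneously for all $k$-sparse $\beta_0$,
\[
\max\big\{\|\widehat\beta-\beta_0\|_n^2,\ \|\widehat\beta-\beta_0\|_\Sigma^2\big\}\le25\,ksM\lambda^2
\le C_b\sqrt\kappa\,dL\,\frac{\sigma^2k\log(6ps/\delta)}{n}.
\]
In particular, $\widehat\beta=\beta_0$ when $\sigma=0$.
\end{theorem}

Apart from the factor $\sqrt\kappa\,dL$, this is the rate of best subset selection. That rate is essentially minimax already for $\Sigma=I$ \citep{RWY}.

\subsection{Minimum Signal Strength}

The estimator $\widehat\beta$ need not be sparse. To select variables, we correct and threshold it, adapting the debiasing method of \citet{ZZ} and \citet{JM} to the norm $\|T\cdot\|_1$. For each $j$, let $(\omega_j,h_j,\gamma_j)$ solve the convex program
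\begin{equation}\label{inst}
\min\big\{\omega:\ e_j=\Xb'h+T'\gamma,\ \ \|h\|_2\le\omega,\ \ \|\gamma\|_\infty\le5\omega/B\big\}.
\end{equation}
If it is infeasible, put $\omega_j=\infty$ and do not select $j$. Define
\[
\widetilde\beta_j=\widehat\beta_j+h_j'(\Yb-\Xb\widehat\beta),\qquad
\widehat S=\big\{j:\ |\widetilde\beta_j|>(1+5\eta)\,\omega_j\lambda\big\}.
\]

\begin{theorem}\label{th3}
Under the conditions of Theorem \ref{th2}, the following hold with probability at least $1-2\delta$, for all $k$-sparse $\beta_0$ and all $j$. First, $\omega_j\le(1+\zeta)\Omega_{jj}^{1/2}$ and
\[
\big|\widetilde\beta_j-\beta_{0j}-n^{-1/2}h_j'\varepsilon\big|\le5\eta\,\omega_j\lambda,\qquad
|\widetilde\beta_j-\beta_{0j}|\le(1+5\eta)\,\omega_j\lambda .
\]
Second, $\widehat S\subset S$, and $\widehat S$ contains, with the correct sign, every $j$ for which
\begin{equation}\label{betamin}
|\beta_{0j}|>2(1+6\eta)\,\sigma\sqrt{\frac{2\,\Omega_{jj}\log(6ps/\delta)}{n}} .
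\end{equation}
Thus $\widehat S=S$ if \eqref{betamin} holds for all $j\in S$.
\end{theorem}

When $n\gg p$, the least squares estimator of $\beta_{0j}$ has standard error close to $\sigma(\Omega_{jj}/n)^{1/2}$. If $\eta\to0$ and $\log s=o(\log p)$, the simultaneous intervals in Theorem \ref{th3} are asymptotically no longer than the Bonferroni intervals built from this standard error. This is so although $p$ may be far larger than $n$.

The factor $\Omega_{jj}^{1/2}$ cannot be removed. Suppose that $\Omega e_j$ has at most $k$ nonzero entries, as for a first-order autoregression when $k\ge3$. Take any $\beta$ supported on these entries with $\beta_j=0$. The models with parameters $\beta$ and $\beta+t\,\Omega e_j/\Omega_{jj}$ are both $k$-sparse, and their Kullback--Leibler divergence is $nt^2/(2\sigma^2\Omega_{jj})$. Hence no method can detect variable $j$ when $|t|=o\{\sigma(\Omega_{jj}/n)^{1/2}\}$.

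\subsection{Factor, Toeplitz and Spatial Designs}\label{examples}

For a fixed layout, let $\cC(d,\kappa)$ be the set of positive semidefinite matrices that satisfy \eqref{eq:cond} for every window. Here we also allow $d=0$.

\begin{proposition}\label{closure}
The following statements hold for every layout.
\begin{enumerate}
\item[(a)] Nonnegative diagonal matrices lie in $\cC(0,1)$. If $\Sigma\in\cC(d,\kappa)$ and $\Lambda$ is diagonal and invertible, then $\Lambda\Sigma\Lambda\in\cC(d,\kappa)$.
\item[(b)] If $\Sigma_0\in\cC(d,\kappa)$ and $\Sigma_0\preceq\Sigma\preceq K\Sigma_0$, then $\Sigma\in\cC(d,K\kappa)$.
\item[(c)] If $\Sigma_0\in\cC(d,\kappa)$, $\Sigma\succeq0$ and $\Sigma-\Sigma_0$ has rank at most $q$, then $\Sigma\in\cC(d+2q,\kappa)$.
\item[(d)] If $\Sigma_1\in\cC(d_1,\kappa)$ and $\Sigma_2\in\cC(d_2,\kappa)$, then $\Sigma_1+\Sigma_2\in\cC(d_1+d_2,\kappa)$.
\item[(e)] If $\Sigma\in\cC(d,\kappa)$ is invertible, then $\Sigma^{-1}\in\cC(d,\kappa)$.
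\end{enumerate}
For the interval layout, we also have:
\begin{enumerate}
\item[(f)] If $\Sigma\succeq0$ and each block $(\Sigma_{il})_{i\le j<l}$, $1\le j<p$, has rank at most $q$, then $\Sigma\in\cC(2q,1)$.
\end{enumerate}
\end{proposition}

\noindent\textbf{Example 1} (Factor designs). Let $\Sigma=\Gamma\Gamma'+\Lambda\Sigma_0\Lambda$, where $\Gamma$ has $q$ columns, $\Lambda$ is diagonal and invertible, and $\Sigma_0$ has condition number $K$. By (a)--(c), $\Sigma\in\cC(2q,K)$ for \emph{every} layout, so no ordering has to be known. The factors may be weak or strong, and the idiosyncratic variances are arbitrary. The same conclusion holds if all but $q$ eigenvalues of $\Sigma$ are within a factor $K$ of each other.

\medskip
\noindent\textbf{Example 2} (Toeplitz and state-space designs). By (f), the matrix $\Sigma_{ij}=\rho^{|i-j|}$ lies in $\cC(2,1)$ for every $|\rho|<1$, as does the covariance of a random walk. A Gaussian state-space model with a $q$-dimensional state lies in $\cC(2q,1)$, even with time-varying coefficients. More generally, let the variables be any subset of a Gaussian graphical model on $p_1$ vertices, with a known tree decomposition of width $q$. Recursive removal of central bags orders the vertices so that each initial segment is separated from the rest by $O(q\log p_1)$ vertices. Then (f) gives $d=O(q\log p_1)$ and $\kappa=1$. By (d), any of these designs may be added to one from Example 1.

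\medskip
\noindent\textbf{Example 3} (Spatial designs). Let the variables be observed at arbitrary distinct sites $t_1,\dots,t_p\in[0,1)^m$, with
\begin{equation}\label{spec}
\Sigma_{ij}=\int_{\RR^m}\cos\{\xi'(t_i-t_j)\}\,f(\|\xi\|_2)\,d\xi .
\end{equation}
A sharp boundary in space can create many large canonical correlations, so we use smooth windows. The \emph{spline layout} of order $r$ consists of the root and of the dyadic tensor-product B-splines of order $r$, evaluated at the sites. It has $b=(r+1)^m$ and $L=O\{r^m\log(2r/\Delta_0)\}$, where $\Delta_0$ is the smallest $\ell_\infty$ distance between two sites.

\begin{proposition}\label{spatial}
Let $\alpha$ be a positive integer. Suppose that $f$ is positive and nonincreasing, that $u^{2\alpha}f(u)$ is nondecreasing, and that $f(\|\xi\|_2)$ is integrable. Then, for the spline layout of order $\alpha+m+3$, the matrix \eqref{spec} lies in $\cC(d,\kappa)$, with $d$ and $\kappa$ depending only on $\alpha$ and $m$.
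\end{proposition}

This covers Mat\'ern fields of any range and any smoothness up to $\alpha-m/2$. Neither parameter has to be known. By Proposition \ref{closure}, we may also rescale the field site by site, and add measurement errors, common factors and other such fields.

\section{Discussions}\label{disc}

\subsection{A Single Decomposition and Random Generations}\label{single}

For the random walk design, \citet{K21} exhibit a $2$-sparse $\beta_0$ that basis pursuit fails to recover from noiseless data unless $n\gtrsim\sqrt p$. Multiplying the constraint $X\beta=Y$ by a matrix on the left only enlarges the feasible set. The Irrepresentable Condition implies recovery by basis pursuit, so no left transformation can restore it when basis pursuit fails. Yet this design lies in $\cC(2,1)$.

A matrix $Z$ generated independently of $X$ does not help even for fixed $p$. If $Z$ has rank $q$, then $X'(I-P_Z)X$ is Wishart with $n-q$ degrees of freedom and scale $\Sigma$. As $n-q\to\infty$, the coefficients of an inactive column regressed on the active ones therefore tend to $\Sigma_{SS}^{-1}\Sigma_{Sj}$, just as they do without projection. The reduction by the factor $1-q/n$ stated in Theorems 4 and 5 of \citet{HFT} thus does not occur. Our matrices $Z_A$ are closer to their other proposal, linear combinations of the columns of $X$, except that ours are learned and local.

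\subsection{Comparison with Preconditioned and Rescaled Lasso}

\citet{K21} assume that $\Omega$ is supported on a known graph of small treewidth. Their sample size is linear in $k$, which is better than \eqref{n}. However, one common factor or a little measurement error generally destroys their assumption. \citet{K23} allow a few outlying eigenvalues, but they need $\Sigma$ to be known, and their cost is exponential in $k$.

\citet{K24} allow $\Sigma$ to be unknown. For a bounded number of factors, their sample size and prediction bound both grow as $k^2$. For a bounded number of outlying eigenvalues, both grow as $k^4$. In both settings Theorem \ref{th2} gives a sample size that grows as $k^2$ and an error that grows as $k$, at the price of higher powers of $\log p$ and of the number of factors or outliers. \citet{CMS} treat arbitrary designs, but only for random supports, and their prediction bound is of order $n^{-1/2}$.

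\subsection{The Quadratic Sample Size}

\citet{BDT} and \citet{K24} give evidence that efficient sparse regression with unknown $\Sigma$ needs about $k^2$ observations. Their reductions start from the problem of distinguishing $N(0,I)$ from $N(0,I-\theta uu')$, where $u$ is a sparse unit vector. Assuming that this problem is hard for $n=o\{\min(p,k^{2-c})\}$ with fixed $c>0$, as low-degree and statistical query bounds indicate, \citet{BDT} show that no polynomial-time estimator achieves in-sample prediction error $0.01\sigma^2$ with probability tending to one at such sample sizes. The covariance matrices in their reduction differ from the identity by rank one, so they lie in $\cC(2,1)$ for every layout. Under that assumption, the exponent of $k$ in \eqref{n} is optimal.

\subsection{Unknown Layouts}

We have not shown how to find a good layout when none is known. Several layouts and values of $(d,\kappa)$ may nevertheless be tried on the same $X$. Whenever the procedure stops with $\eta\le1$, the in-sample bound of Theorem \ref{th2}, the intervals of Theorem \ref{th3} and the inclusion $\widehat S\subset S$ hold with probability at least $1-\delta$ given $X$. This is because their proofs use only properties (i) and (ii). A wrong layout can therefore cost power, but it does not invalidate the control of false inclusions. The constants and the powers of $d$ and $L$ in \eqref{n} have not been optimized, and we have not studied the procedure numerically.

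\appendix

\section{Proofs for Theorems 1--3}

A layout has at most $pL$ windows, since each window is nonzero. Let $a=(a_{AD})$ and $a^*=\sum_{l\ge0}a^l=(I-a)^{-1}$. This sum has at most $L$ nonzero terms, and each $a^l$ has column sums at most one. The entry $(a^l)_{AD}$ vanishes unless $D$ is exactly $l$ levels below $A$. Therefore
\begin{equation}\label{astar}
0\le a^*_{AD}\le1,\qquad\sum_Aa^*_{AD}\le L .
\end{equation}

The first lemma is deterministic.

\begin{lemma}\label{alg}
For any lists and any $v\in\RR^p$,
\[
r_A(v)=\sum_Da^*_{AD}\,g_D(v),\qquad
\sum_AR_A(v)\le L\|Tv\|_1,\qquad
\|Tv\|_\infty\le(b+1)\max_AR_A(v).
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{alg}:} The identity is the inverse of \eqref{detail}. Since $R_A\le\|r_A\|_2+\sqrt\tau\|c_A\|_2$, the identity and \eqref{astar} give
\[
\sum_AR_A\le L\sum_D\|g_D\|_2+\sqrt\tau\sum_A\|c_A\|_2\le L\|Tv\|_1 .
\]
By \eqref{detail} and $a_{AD}\le1$, the block $(g_A,\sqrt\tau c_A)$ of $Tv$ has Euclidean norm at most $R_A$ plus the sum of $R_D$ over the children of $A$. This proves the last bound. \hfill$\square$

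\medskip
We next build population counterparts of these objects. They are nonrandom and are used only in the analysis. Let
\[
F_A=\{w_A\circ v:\ v\text{ is $\Sigma$-orthogonal to }\cV_A\},
\]
with two exceptions. For the root take $F_A=\{0\}$, and for a leaf at variable $j$ take $F_A=\RR e_j$. In all cases $\dim F_A\le d$. Let $Q_A$ be the $\Sigma$-orthogonal projection onto $F_A$, and put
\[
u_A(v)=(I-Q_A)(w_A\circ v),\qquad N(v)=\sum_A\|u_A(v)\|_\Sigma .
\]
For the root $u_A(v)=v$, and for a leaf $u_A(v)=0$. For the other windows, split $v$ into its $\Sigma$-orthogonal projection onto $\cV_A$ and a remainder, and apply \eqref{eq:cond} to the first part. In every case,
\begin{equation}\label{ubound}
\|u_A(v)\|_\Sigma\le\sqrt\kappa\,\|v\|_\Sigma\qquad\text{for all }v\in\RR^p.
\end{equation}

Let $E_A$ be the sum of $F_A$ and the spaces $F_D$ of the children of $A$. Let $\cK$ be the convex hull of the $\Sigma$-unit balls of all the spaces $E_A$ and of all the lines $\RR e_j$ and $\RR\,\Omega e_j$. Denote by $\|\cdot\|_*$ the norm with unit ball $\cK$. Then $\|v\|_\Sigma\le\|v\|_*$, with equality on each of these spaces and lines.

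\begin{lemma}\label{pop}
For every $v$, we have $\max_A\|u_A(v)\|_*\le2N(v)$ and $\sum_A\|u_A(v)\|_*\le2LN(v)$. In particular, $\|v\|_*\le2N(v)$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{pop}:} Put $g_A^*=u_A(v)-\sum_Da_{AD}u_D(v)$. This is zero for a leaf. Otherwise it equals $\sum_Da_{AD}Q_D(w_D\circ v)-Q_A(w_A\circ v)$, which lies in $E_A$. Using $\sum_Aa_{AD}\le1$, we get
\[
\sum_A\|g_A^*\|_*=\sum_A\|g^*_A\|_\Sigma\le2N(v).
\]
Since $u_A(v)=\sum_Da^*_{AD}g_D^*$, both bounds follow from \eqref{astar}. The last statement is the case of the root. \hfill$\square$

\begin{lemma}\label{dev}
For a suitable absolute constant $C_0$ in \eqref{par}, the event
\[
\cE=\Big\{\big|\|v\|_n-\|v\|_\Sigma\big|\le\zeta\|v\|_*\ \text{ for all }v\in\RR^p\Big\}
\]
has probability at least $1-\delta$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{dev}:} We use the matrix deviation inequality of \citet{LMPV}. Let $W$ be an $n\times p$ matrix with independent standard normal entries, let $z\sim N(0,I_p)$, and let $\cK_0\subset\RR^p$ be bounded. For any $t\ge0$, with probability at least $1-2e^{-t^2}$,
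\[
\sup_{x\in\cK_0}\big|\|Wx\|_2-\sqrt n\|x\|_2\big|\le C\Big(E\sup_{x\in\cK_0}|z'x|+t\sup_{x\in\cK_0}\|x\|_2\Big),
\]
where $C$ is an absolute constant. Take $W=X\Sigma^{-1/2}$, $\cK_0=\Sigma^{1/2}\cK$ and $t^2=\log(2/\delta)$. The set $\cK_0$ is the convex hull of the Euclidean unit balls of at most $3pL$ subspaces, each of dimension at most $(b+1)d$. Its radius is one. By Gaussian concentration,
\[
E\sup_{x\in\cK_0}|z'x|\le\sqrt{(b+1)d}+\sqrt{2\log(3pL)}.
\]
The lemma follows by homogeneity. \hfill$\square$

\medskip
Lemma \ref{dev} is the only probabilistic fact about $X$ that we use. From now on we work on $\cE$ and assume $\zeta L\le1/8$. Call a vector $v$ \emph{safe} if
\[
\|v\|_n\le1\qquad\text{and}\qquad2\zeta N(v)\le1 .
\]
This notion does not depend on the lists. For a safe $v$, Lemma \ref{pop} and $\cE$ give $\|v\|_\Sigma\le2$. With \eqref{ubound}, they also give, for every window,
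\begin{equation}\label{safe}
\|u_A(v)\|_\Sigma\le2\sqrt\kappa,\qquad
\zeta\|u_A(v)\|_*\le1,\qquad
\|u_A(v)\|_n\le2\sqrt\kappa+1\le\sqrt\tau/2 .
\end{equation}

The next lemma is the central step.

\begin{lemma}\label{key}
Suppose that every list consists of at most $4d$ safe vectors. Then
\[
2\zeta N(v)\le\|Tv\|_1/B\qquad\text{for all }v\in\RR^p .
\]
In particular, every feasible point of \eqref{search} is safe.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{key}:} Fix $v$ and a window $A$. Write $c=c_A(v)$, $R_A=R_A(v)$ and $x=w_A\circ(v-U_Ac)$. By \eqref{ridge},
\begin{equation}\label{k1}
\|x\|_n\le R_A,\qquad \|c\|_1\le\frac{\sqrt{4d}\,R_A}{\sqrt\tau}=\frac{\sqrt d\,R_A}{3\sqrt\kappa}.
\end{equation}
Let $v_i$ be the columns of $U_A$. By linearity,
\begin{equation}\label{k2}
(I-Q_A)x=u_A(v)-\sum_ic_i\,u_A(v_i).
\end{equation}
Since $Q_Ax\in E_A$, we have $\|Q_Ax\|_*=\|Q_Ax\|_\Sigma\le\|x\|_\Sigma$. Hence \eqref{k2} and \eqref{safe} give
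\[
\zeta\|x\|_*\le\zeta\|x\|_\Sigma+\zeta\|u_A(v)\|_*+\|c\|_1 .
\]
On $\cE$ we have $\|x\|_\Sigma\le\|x\|_n+\zeta\|x\|_*$. As $\zeta\le1/2$, it follows that
\[
\|x\|_\Sigma\le2R_A+2\zeta\|u_A(v)\|_*+2\|c\|_1 .
\]
Now take $\Sigma$-norms in \eqref{k2}, and use \eqref{safe}, \eqref{k1} and $\kappa,d\ge1$:
\begin{align*}
\|u_A(v)\|_\Sigma&\le\|x\|_\Sigma+2\sqrt\kappa\,\|c\|_1\\
&\le2R_A+4\sqrt\kappa\,\|c\|_1+2\zeta\|u_A(v)\|_*\\
&\le4\sqrt d\,R_A+2\zeta\|u_A(v)\|_* .
\end{align*}
Summing over $A$ with Lemmas \ref{alg} and \ref{pop}, we obtain
\[
N(v)\le4\sqrt d\,L\|Tv\|_1+4\zeta L\,N(v).
\]
The last term is at most $N(v)/2$. Thus $N(v)\le8\sqrt d\,L\|Tv\|_1$, which is the claim by the definition of $B$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{th1}:} The lists start empty, and only feasible points of \eqref{search} are appended. By Lemma \ref{key} and induction, all vectors in all lists are safe at all times.

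We first show that an update of window $A$ at least doubles $\Phi_A$. By Lemma \ref{alg}, the window chosen in Step 2 satisfies
\[
R_A(v)>\frac{M}{2(b+1)}=2\sqrt\tau .
\]
The root is never chosen, because its value of $R_A(v)$ is at most $\|v\|_n\le1$. Let $z=\Xb(w_A\circ v)$. Solving \eqref{ridge} gives $R_A(v)^2=\tau z'(\tau I+Z_AZ_A')^{-1}z$. By the matrix determinant lemma, appending $z$ to $Z_A$ multiplies $\Phi_A$ by $1+R_A(v)^2/\tau>5$.

Suppose that a deletion follows, so that $Z_A$ has columns $z_1,\dots,z_{4d+1}$. Removing $z_i$ multiplies $\Phi_A$ by $1-\ell_i$, where $\ell_i=z_i'(\tau I+Z_AZ_A')^{-1}z_i$. By the last bound in \eqref{safe}, each $z_i$ is within distance $\sqrt\tau/2$ of the space $\Xb F_A$, whose dimension is at most $d$. The singular values $\mu_1\ge\mu_2\ge\cdots$ of $Z_A$ therefore satisfy $\sum_{i>d}\mu_i^2\le(4d+1)\tau/4$, and
\[
\sum_i\ell_i=\sum_i\frac{\mu_i^2}{\tau+\mu_i^2}\le d+\frac{4d+1}4<\frac{4d+1}2 .
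\]
Some $\ell_i$ is below $1/2$. So the deletion costs at most a factor two, and the whole update at least doubles $\Phi_A$.

Next we bound $\Phi_A$ from above. On $\cE$, $\|e_j\|_n\le(1+\zeta)\Sigma_{jj}^{1/2}$. For a safe $v$, it follows that
\[
\|w_A\circ v\|_n\le(1+\zeta)\sum_j|v_j|\Sigma_{jj}^{1/2}\le(1+\zeta)\sqrt{p/\phi}\,\|v\|_\Sigma\le3\sqrt{p/\phi}.
\]
Hadamard's inequality gives $\Phi_A\le(1+p/\phi)^{4d}$ after every update. Initially $\Phi_A=1$, and updates of other windows do not change it. Each of the at most $pL$ windows is thus updated at most $4d\log_2(1+p/\phi)$ times.

It remains to verify the three properties. The list of the root is empty, so Lemma \ref{alg} gives $\Xb v=\sum_Da^*_{\mathrm{root},D}\,g_D(v)$. This is $\Xb=\Psi T$, where each column of $\Psi$ is either zero or a unit vector multiplied by some $a^*_{\mathrm{root},D}\le1$. Each window contributes at most $4(b+2)d$ rows to $T$. The support of a child is contained in that of its parent, so these rows vanish outside the support of $w_A$. This proves (i).

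When the procedure stops, every row $t'$ of $T$ satisfies
\[
|t'v|\le M\max\{\|\Xb v\|_2,\ \|Tv\|_1/B\}\qquad\text{for all }v .
\]
By the Hahn--Banach theorem, $t=\Xb'h+T'\gamma$ for some $h$ and $\gamma$ with $\|h\|_2+B\|\gamma\|_\infty\le M$. Taking $h'$ and $\gamma'$ as the corresponding rows of $H$ and $G$ proves (ii). The proofs of (i) and (ii) did not use $\cE$. Finally, Lemmas \ref{pop} and \ref{key} give
\begin{equation}\label{dom}
\zeta\|v\|_*\le\|Tv\|_1/B\qquad\text{for all }v,
\end{equation}
and (iii) follows from the definition of $\cE$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{th2}:} The rows of $H$, the columns of $\Psi$ and the vectors $h_j$ in \eqref{inst} are functions of $X$. There are at most $3ps$ of them. Given $X$, with probability at least $1-\delta$, every such vector $h$ satisfies
\begin{equation}\label{noise}
n^{-1/2}|h'\varepsilon|\le\lambda\|h\|_2 .
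\end{equation}
We work on this event and on $\cE$. Neither event depends on $\beta_0$.

By \eqref{noise}, $\beta_0$ is feasible in \eqref{lp}. Let $\Delta=\widehat\beta-\beta_0$, and let $J$ be the support of $T\beta_0$, so that $|J|\le ks$. From $\|T\widehat\beta\|_1\le\|T\beta_0\|_1$ we get
\[
\|T\Delta\|_1\le2\|(T\Delta)_J\|_1\le2ks\|T\Delta\|_\infty .
\]
Since $\widehat\beta$ and $\beta_0$ are both feasible, property (ii) gives
\[
\|T\Delta\|_\infty\le2M\lambda+(M/B)\|T\Delta\|_1 .
\]
As $2ksM/B=\eta/4\le1/4$, these two bounds imply
\begin{equation}\label{l1}
\|T\Delta\|_1\le8ksM\lambda=\eta B\lambda .
\end{equation}
By (i) and the second constraint in \eqref{lp},
\[
\|\Delta\|_n^2=(T\Delta)'\Psi'\Xb\Delta\le2\lambda\|T\Delta\|_1\le16\,ksM\lambda^2 .
\]
By (iii) and \eqref{l1}, $\|\Delta\|_\Sigma\le4\sqrt{ksM}\,\lambda+\eta\lambda\le5\sqrt{ksM}\,\lambda$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{th3}:} We work on the same events. For $x\in\cK$, we have $|\|x\|_n^2-\|x\|_\Sigma^2|\le\zeta(2+\zeta)\le5\zeta/2$. If $x,y\in\cK$, then $(x\pm y)/2\in\cK$. Polarization and homogeneity therefore give
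\[
|x'\Sigma y-x'\Xb'\Xb y|\le5\zeta\|x\|_*\|y\|_*\qquad\text{for all }x,y\in\RR^p .
\]
Take $x=\Omega e_j$, for which $\|x\|_*=\|x\|_\Sigma=\Omega_{jj}^{1/2}$, and put $h=\Xb x$. Then $\|h\|_2\le(1+\zeta)\Omega_{jj}^{1/2}$, and by \eqref{dom},
\[
|v_j-h'\Xb v|\le5\,\Omega_{jj}^{1/2}\,\|Tv\|_1/B\qquad\text{for all }v .
\]
By the Hahn--Banach theorem, $e_j-\Xb'h=T'\gamma$ for some $\gamma$ with $\|\gamma\|_\infty\le5\Omega_{jj}^{1/2}/B$. Hence \eqref{inst} is feasible, and $\omega_j\le(1+\zeta)\Omega_{jj}^{1/2}$.

The equality constraint in \eqref{inst} yields
\[
\widetilde\beta_j-\beta_{0j}=\Delta_j-h_j'\Xb\Delta+n^{-1/2}h_j'\varepsilon=\gamma_j'T\Delta+n^{-1/2}h_j'\varepsilon .
\]
In absolute value, the first term on the right is at most $5\eta\omega_j\lambda$ by \eqref{l1}, and the second is at most $\omega_j\lambda$ by \eqref{noise}. This proves the two error bounds, and also $\widehat S\subset S$. A variable with $|\beta_{0j}|>2(1+5\eta)\omega_j\lambda$ is selected with the correct sign. Since $\zeta\le\eta/6$ and $\eta\le1$, we have $(1+5\eta)(1+\zeta)\le1+6\eta$, so \eqref{betamin} is sufficient. \hfill$\square$

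\section{Proofs for Sections 2.1 and 2.5}\label{appB}

For positive definite $\Sigma$, the Courant--Fischer theorem shows that \eqref{eq:cond} holds on some subspace of codimension at most $d$ if and only if
\begin{equation}\label{sv}
\Sigma^{1/2}\diag(w_A)\Sigma^{-1/2}\quad\text{has at most $d$ singular values above $\sqrt\kappa$.}
\end{equation}

\noindent\textbf{Proof of \eqref{cancor}:} Let $w_A$ be an indicator. The pairs of canonical vectors split $\RR^p$ into $\Sigma$-orthogonal planes, together with lines on which the map $v\mapsto w_A\circ v$ is zero or the identity. On the $i$th plane, this map projects onto one line along another, and the cosine of the angle between the two lines is $\rho_i$. Its singular values on that plane are $(1-\rho_i^2)^{-1/2}$ and $0$. Thus \eqref{sv} is equivalent to \eqref{cancor}, where $\rho_i=0$ once $i$ exceeds the size of the smaller group. \hfill$\square$

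\medskip
\noindent\textbf{Proof of Proposition \ref{closure}:} Part (a) holds because the entries of a window lie in $[0,1]$ and diagonal matrices commute. For (b), keep the same subspaces. For (c), add the at most $2q$ linear constraints
\[
(\Sigma-\Sigma_0)v=0,\qquad(\Sigma-\Sigma_0)(w_A\circ v)=0 .
\]
Under them, both sides of \eqref{eq:cond} are the same for $\Sigma$ as for $\Sigma_0$. For (d), intersect the two subspaces and add the two inequalities. For (e), replacing $\Sigma$ by $\Sigma^{-1}$ transposes the matrix in \eqref{sv}.

For (f), let $A$ be an interval. Its complement has a left and a right part, so the block $\Sigma_{A^cA}$ has rank at most $2q$. On the subspace $\{v:\Sigma_{A^cA}v_A=0\}$, the vectors $w_A\circ v$ and $v-w_A\circ v$ are $\Sigma$-orthogonal. Hence \eqref{eq:cond} holds there with $\kappa=1$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Proposition \ref{spatial}:} We first check that the splines form a layout. The cardinal B-spline $\psi_1$ of order $r\ge2$ takes values in $[0,1]$, vanishes outside $(0,r)$ and has $r-2$ continuous derivatives. Its integer translates sum to one, and
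\[
\psi_1(t)=2^{1-r}\sum_{i=0}^r\binom ri\psi_1(2t-i).
\]
The coefficients with even $i$ sum to one, and so do those with odd $i$. Let $\psi$ be the $m$-fold tensor product of $\psi_1$. Below the root, level $l\ge0$ consists of the nonzero vectors $(\psi(2^lt_j-z))_{j\le p}$ with $z\in\mathbb Z^m$. We stop at the first $l$ with $r2^{-l}\le\Delta_0$, where each window contains one site. The displayed identity gives property 2 of Definition \ref{layout} with $b=(r+1)^m$. Each site lies in at most $r^m$ windows of each level, which gives the stated $L$.

Now let $r=\alpha+m+3$, and let $C$ denote constants depending only on $\alpha$ and $m$. Inequality \eqref{eq:cond} is trivial for the root. The assumptions on $f$ are preserved when the sites are translated and dilated, and when $f$ is multiplied by a positive constant. We may therefore assume that the window is $w=(\psi(t_j))_{j\le p}$ and that $f(1)=1$. Write $|\xi|=\|\xi\|_2$, and put
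\[
P(\xi)=\sum_jv_je^{i\xi't_j},\qquad P_w(\xi)=\sum_j\psi(t_j)v_je^{i\xi't_j}.
\]
Then $\|v\|_\Sigma^2=\int|P|^2f$ and $\|w\circ v\|_\Sigma^2=\int|P_w|^2f$.

Let $f_1(\xi)=f(\max\{|\xi|,1\})$, so that $f_1(\xi)\le f(|\xi|)$. Since $\max\{|\xi+y|,1\}\le(1+|y|)\max\{|\xi|,1\}$, the two monotonicity assumptions give
\begin{equation}\label{mod}
f_1(\xi)\le(1+|y|)^{2\alpha}f_1(\xi+y)\qquad\text{for all }\xi,y\in\RR^m .
\end{equation}
For a multi-index $\nu$ with $|\nu|\le\alpha$, write $t^\nu\psi(t)=\int\varphi_\nu(y)e^{iy't}dy$. The function $t^\nu\psi(t)$ has compact support and $\alpha+m+1$ continuous derivatives, so $|\varphi_\nu(y)|\le C(1+|y|)^{-\alpha-m-1}$. Moreover,
\begin{equation}\label{conv}
\partial^\nu P_w(\xi)=i^{|\nu|}\int\varphi_\nu(y)P(\xi+y)\,dy .
\end{equation}

For the high frequencies, take $\nu=0$ in \eqref{conv}. Minkowski's inequality and \eqref{mod} give
\[
\Big(\int_{|\xi|>1}|P_w|^2f\Big)^{1/2}\le\Big(\int|P_w|^2f_1\Big)^{1/2}
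\le\|v\|_\Sigma\int|\varphi_0(y)|(1+|y|)^\alpha dy\le C\|v\|_\Sigma .
\]
For $|\xi|\le1$ we have $f_1(\xi)=1$, so \eqref{mod} gives $f_1(\xi+y)\ge(1+|y|)^{-2\alpha}$. The Cauchy--Schwarz inequality in \eqref{conv} then yields
\[
|\partial^\nu P_w(\xi)|\le\|v\|_\Sigma\Big(\int|\varphi_\nu(y)|^2(1+|y|)^{2\alpha}dy\Big)^{1/2}\le C\|v\|_\Sigma .
\]
Let $\cV$ be the set of $v$ with $\sum_j\psi(t_j)t_j^\nu v_j=0$ for all $|\nu|<\alpha$. Its codimension is at most $d=\binom{\alpha-1+m}{m}$. For $v\in\cV$, all derivatives of $P_w$ of order below $\alpha$ vanish at the origin. By Taylor's theorem, $|P_w(\xi)|\le C|\xi|^\alpha\|v\|_\Sigma$ for $|\xi|\le1$. Since $f(u)\le u^{-2\alpha}$ for $u\le1$, we conclude that $\int_{|\xi|\le1}|P_w|^2f\le C\|v\|_\Sigma^2$. Adding the two frequency ranges proves \eqref{eq:cond} on $\cV$. \hfill$\square$

\end{document}
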